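# A short proof of the lower continuity of cone support points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Gamma$ be a multivalued mapping into a topological vector space ordered by a closed convex pointed cone. Suppose that $\Gamma$ is lower continuous and upper Hausdorff continuous at $u_0$, and that its values near $u_0$ have the domination property. Bednarczuk proved that the minimal points of $\Gamma(u)$ then depend lower continuously on $u$, at $u_0$, at every point in the closure of the strictly minimal points of $\Gamma(u_0)$. We obtain this theorem, in full generality, from one chain of inclusions (Theorem 2.1).

Under the same continuity assumptions we derive her applications to proper and super efficient points, to Bishop-Phelps cones and to convex sets (Corollaries 2.1 and 3.1, Theorems 3.1 and 4.1). In the last of these the set is closed and convex, the space is normed and the cone has a weakly compact base. No density theorem is needed there.

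**Key-words:** minimal points, strict minimality, lower continuity, domination property, Bishop-Phelps cones

## 1 Introduction

Throughout, $Y$ is a real topological vector space and $\mathcal K\subset Y$ is a closed convex pointed cone. A point $y$ of a set $A\subset Y$ is **minimal**, or a **cone support point**, if $A\cap(y-\mathcal K)=\{y\}$. These points form the set $Min(A|\mathcal K)$. The set $A$ has the **domination property** (DP) if $A\subset Min(A|\mathcal K)+\mathcal K$.

Consider a multivalued mapping $\Gamma$ from a topological space $U$ to $Y$, and put $\mathcal M(u)=Min(\Gamma(u)|\mathcal K)$. The mapping $\Gamma$ is

- **lower continuous** (l.c.) at $(y,u_0)$ if, for every $0$-neighbourhood $O$, we have $y\in\Gamma(u)+O$ for all $u$ near $u_0$;
- l.c. at $u_0$ if it is l.c. at $(y,u_0)$ for every $y\in\Gamma(u_0)$;
- **upper Hausdorff continuous** (u.H.c.) at $u_0$ if, for every $0$-neighbourhood $O$, we have $\Gamma(u)\subset\Gamma(u_0)+O$ for all $u$ near $u_0$.

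The purpose of this note is to simplify the proof of the main result of Bednarczuk's report [2], which gives conditions for $\mathcal M$ to be lower continuous. That result rests on the following notion.

**Definition 1.1** ([2, Definition 2.1]) *A point $y\in A$ is **strictly minimal**, written $y\in SMin(A|\mathcal K)$, if for every neighbourhood $V$ of $y$ there is a $0$-neighbourhood $O$ with*
$$[(A\setminus V)+O]\cap(y-\mathcal K)=\emptyset .$$

The displayed condition says that $y\notin (A\setminus V)+\mathcal K+O$. The closure of any set $S$ is the intersection of the sets $S+O$. Hence $y\in A$ is strictly minimal exactly when
$$y\notin \operatorname{cl}\big((A\setminus V)+\mathcal K\big)\quad\text{for every neighbourhood } V \text{ of } y. \tag{$*$}$$

## 2 The basic result

The first theorem of this type in Bednarczuk's work [1] required all minimal points of $\Gamma(u_0)$ to be strongly proper. In [2] she weakened this to a density condition and then passed to strictly minimal points. The most general version is the following.

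**Theorem 2.1** ([2, Theorem 2.3]) *Let $\Gamma$ be l.c. and u.H.c. at $u_0$, and let $\Gamma(u)$ have (DP) for all $u$ near $u_0$. If $y_0\in\operatorname{cl}SMin(\Gamma(u_0)|\mathcal K)$, then $\mathcal M$ is l.c. at $(y_0,u_0)$.*

**Proof.** Suppose not. Then there is an open $0$-neighbourhood $W$ such that $\mathcal M(u)$ misses $y_0+W+W$ for parameters $u$ arbitrarily near $u_0$. Put $A=\Gamma(u_0)$ and $V=y_0+W$.

Let $y\in A$ and let $O\subset W$ be a $0$-neighbourhood. Take such a parameter $u$ so near $u_0$ that $y\in\Gamma(u)+O$, $\Gamma(u)\subset A+O$ and (DP) holds. Since $\mathcal M(u)$ lies in $A+O$ and misses $V+O$, it lies in $(A\setminus V)+O$. Therefore
$$y\in\Gamma(u)+O\subset\mathcal M(u)+\mathcal K+O\subset(A\setminus V)+\mathcal K+O+O .$$
The sets $O+O$ form a base at $0$, so $A\subset\operatorname{cl}((A\setminus V)+\mathcal K)$. By $(*)$, the open set $V$ contains no strictly minimal point of $A$. This contradicts $y_0\in\operatorname{cl}SMin(A|\mathcal K)$. □

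The proof in [2] follows individual points. It picks a strictly minimal point near $y_0$, a point of $\Gamma(u)$ near that one, and a minimal point below the latter. It traps the last point by separating two enlarged sets, which takes five $0$-neighbourhoods and an intersection of two of them.

The proof above keeps one idea from [2], the splitting of $A$ into a part near $y_0$ and a remainder. It approximates no point of $A$ by a chosen point of $\Gamma(u)$, selects no minimal point and separates no sets. It also needs no preliminary step from $y_0$ to a strictly minimal point. Strict minimality enters only at the end, to rule out an inclusion that involves $A$, $V$ and $\mathcal K$ alone.

**Remark 2.1** The proof shows that the assumption on $y_0$ can be replaced by the following consequence of it: *$A\not\subset\operatorname{cl}((A\setminus V)+\mathcal K)$ for every neighbourhood $V$ of $y_0$.*

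We now recover the earlier versions. A point $y\in A$ is **strongly properly minimal**, written $y\in SPMin(A|\mathcal K)$, if $y\in Min(A|\mathcal K_0)$ for some closed convex pointed cone $\mathcal K_0$ with two properties. First, $\mathcal K_0$ has nonempty interior containing $\mathcal K\setminus\{0\}$. Second, for each $0$-neighbourhood $W$ there is a $0$-neighbourhood $O$ with $(\mathcal K\setminus W)+O\subset\mathcal K_0$.

**Corollary 2.1** ([2, Theorem 2.2]) *Let $\Gamma$ be l.c. and u.H.c. at $u_0$, with (DP) near $u_0$. If $\mathcal M(u_0)\subset\operatorname{cl}SPMin(\Gamma(u_0)|\mathcal K)$, then $\mathcal M$ is l.c. at $u_0$.*

**Proof.** By Theorem 2.1 it suffices to show that every $y\in SPMin(A|\mathcal K)$ is strictly minimal. Given a neighbourhood $V$ of $y$, choose $0$-neighbourhoods $O\subset W$ with $y-W-W\subset V$ and $(\mathcal K\setminus W)+O\subset\mathcal K_0$. Then $\mathcal K+O\subset\mathcal K_0\cup(W+W)$. For $a\in A\setminus V$, the vector $y-a$ lies neither in $\mathcal K_0$ nor in $W+W$. Hence $y\notin(A\setminus V)+\mathcal K+O$. □

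## 3 Applications to normed spaces

From now on $Y$ is normed and $B$ is its closed unit ball. A point $y\in A$ is then strictly minimal if and only if for every $\varepsilon>0$ there is $\delta>0$ with
$$(A-y)\cap(\delta B-\mathcal K)\subset\varepsilon B. \tag{$**$}$$

Following Borwein and Zhuang [5], a point $y\in A$ is **super efficient**, written $y\in SE(A|\mathcal K)$, if for some $m>0$
$$\operatorname{cl}\operatorname{cone}(A-y)\cap(B-\mathcal K)\subset mB .$$

**Corollary 3.1** *Let $\Gamma$ be l.c. and u.H.c. at $u_0$, with (DP) near $u_0$. If $y_0\in\operatorname{cl}SE(\Gamma(u_0)|\mathcal K)$, then $\mathcal M$ is l.c. at $(y_0,u_0)$.*

**Proof.** Multiplying the defining inclusion by $\delta=\varepsilon/m$ gives $(**)$. So super efficient points are strictly minimal, and Theorem 2.1 applies. □

### 3.1 Bishop-Phelps cones

Let $Y$ be a Banach space and let $f\in Y^*$ be nonzero, normalized so that $\|f\|=1$. For $0<\alpha<1$ put
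$$\mathcal K_\alpha=\{z\in Y : f(z)\ge\alpha\|z\|\}.$$
Part (a) below is due to Phelps [9], and we include the classical argument. Part (b) is also obtained in [2], by way of strongly proper points.

**Proposition 3.1** *Let $A\subset Y$.*

*(a) If $A$ is closed and $f$ is bounded below on $A$, then $A$ has (DP) with respect to $\mathcal K_\alpha$.*

*(b) If $0<\beta<\alpha$, then $Min(A|\mathcal K_\beta)\subset SE(A|\mathcal K_\alpha)$.*

**Proof.** (a) Starting from any $a_1\in A$, put $S_n=A\cap(a_n-\mathcal K_\alpha)$ and choose $a_{n+1}\in S_n$ with $f(a_{n+1})<\inf f(S_n)+1/n$. The sets $S_n$ are nonempty, closed and decreasing. For $z\in S_{n+1}$ we have
$$\alpha\|a_{n+1}-z\|\le f(a_{n+1})-f(z)<1/n .$$
By completeness, $\bigcap_n S_n$ is a single point $y$. Each $S_n$ contains $A\cap(y-\mathcal K_\alpha)$, so $y$ is minimal. Also $a_1\in y+\mathcal K_\alpha$.

(b) Let $y\in Min(A|\mathcal K_\beta)$. The inequality $-f(z)\le\beta\|z\|$ holds on $A-y$, hence on $\operatorname{cl}\operatorname{cone}(A-y)$. If such a $z$ equals $b-k$ with $b\in B$ and $k\in\mathcal K_\alpha$, then
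$$\beta\|z\|\ge -f(z)\ge\alpha\|k\|-1\ge\alpha\|z\|-\alpha-1 .$$
Thus $\|z\|\le(1+\alpha)/(\alpha-\beta)$. □

**Theorem 3.1** *Let $Y$ be a Banach space and $\mathcal K=\mathcal K_\alpha$. Suppose that, for each $u$ near $u_0$, the set $\Gamma(u)$ is closed and $f$ is bounded below on it. If $\Gamma$ is l.c. and u.H.c. at $u_0$, and*
$$y_0\in\operatorname{cl}\bigcup_{0<\beta<\alpha}Min(\Gamma(u_0)|\mathcal K_\beta),$$
*then $\mathcal M$ is l.c. at $(y_0,u_0)$.*

**Proof.** Combine Proposition 3.1 with Corollary 3.1. □

Corollary 3.1 and Theorem 3.1 correspond to Theorems 3.1 and 3.4 of [2], with one change. Those two theorems are printed with lower continuity of $\Gamma$ at $(y_0,u_0)$ only, although their proofs invoke results that assume it at $u_0$. With the weaker assumption both statements fail.

**Example 3.1** Let $Y=\mathbb R\times\ell^2$ with the Hilbert norm, and let $e_0,e_1,\dots$ be the unit vectors of $\ell^2$. Take $f(t,x)=t$ and $\alpha=1/\sqrt2$. Then $\mathcal K_\alpha=\{t\ge\|x\|\}$, and the cones $\mathcal K_\beta$ with $0<\beta<\alpha$ are the cones $\{t\ge c\|x\|\}$ with $0<c<1$. Let $A$ be the closed bounded set formed by the points
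$$p_s=(-s,\,2se_0)\quad(0\le s\le\tfrac12),\qquad q_n=\big(-1,\,(1+\tfrac1n)e_n\big)\quad(n\ge1).$$
The point $y_0=p_0=0$ is $\mathcal K_\alpha$-minimal in $A$. For $s>0$, every $(t,x)\in p_s-A$ satisfies $t\le(1-s)\|x\|$. So $p_s$ is $\mathcal K_\beta$-minimal for some $\beta<\alpha$, and hence super efficient. Moreover, $p_s\to y_0$ as $s\to0$.

On $U=\{0\}\cup\{1/n:n\ge1\}$ define $\Gamma(0)=A$ and $\Gamma(1/n)=\{0,(-1,e_n)\}$. The values are closed and bounded, so they have (DP). The mapping is u.H.c. at $0$ and l.c. at $(y_0,0)$. However, $\mathcal M(1/n)=\{(-1,e_n)\}$ stays at distance $\sqrt2$ from $y_0$.

## 4 Density for convex sets

A **base** of $\mathcal K$ is a convex set $\Theta$ with $0\notin\operatorname{cl}\Theta$ and $\mathcal K=\{s\theta:s\ge0,\ \theta\in\Theta\}$. For convex $\Gamma(u_0)$, the hypothesis on $y_0$ is verified in [2] by the density theorem of Borwein and Zhuang [5]. That theorem can be avoided, because all minimal points are already strict.

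Equalities of this kind are known, and no novelty is claimed for the next proposition. Daniilidis, De Bernardi and Miglierina [6, Theorem 3.2(i)] prove one for weakly compact convex sets and bounded bases, by separating the set from a small base. We use the same idea, with the compactness placed on the base.

**Proposition 4.1** *If $Y$ is normed, $\mathcal K$ has a weakly compact base and $A$ is closed and convex, then every minimal point of $A$ is strictly minimal.*

**Proof.** Translate the minimal point to $0$ and let $\varepsilon>0$. A weakly compact base $\Theta$ is bounded, so after rescaling we may assume $\Theta\subset\frac\varepsilon2B$. The set $A+\Theta$ is weakly closed, being the sum of a weakly closed set and a weakly compact one. By minimality it does not contain $0$. Hence it misses $\delta B$ for some $0<\delta\le\varepsilon/2$.

Suppose that $a+s\theta\in\delta B$ with $a\in A$, $s\ge0$ and $\theta\in\Theta$. If $s\ge1$, then $a/s\in A$ by convexity and $a/s+\theta\in\delta B$, which is impossible. So $s<1$ and $\|a\|\le\delta+\varepsilon/2\le\varepsilon$. This is $(**)$. □

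**Theorem 4.1** *Let $Y$ be normed, let $\mathcal K$ have a weakly compact base, and let $\Gamma(u_0)$ be closed and convex. If $\Gamma$ is l.c. and u.H.c. at $u_0$, with (DP) near $u_0$, then $\mathcal M$ is l.c. at $u_0$.*

**Proof.** By Proposition 4.1, Theorem 2.1 applies to every $y_0\in\mathcal M(u_0)$. □

This contains [2, Theorem 4.2], which assumes in addition that $Y$ is complete and $\mathcal M(u_0)$ is bounded.

## 5 Concluding remarks

Theorem 2.1 and the notion of strict minimality are Bednarczuk's. What is offered here is the proof. Condition $(*)$ is modelled on the usual description of a denting point $y$, namely $y\notin\operatorname{cl}\operatorname{conv}(A\setminus V)$ for all neighbourhoods $V$ of $y$. The last step of the proof is analogous to Milman's converse of the Krein-Milman theorem: a closed set $C\subset A$ with $A\subset\operatorname{cl}(C+\mathcal K)$ must contain every strictly minimal point of $A$.

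Later work on lower continuity of minimal points includes [3], [4], and, for convex and star-shaped sets, [8] and [7]. I have not compared those texts line by line. The shortest earlier argument known to me is the sequential one in normed spaces. It approximates a strictly minimal point from the perturbed sets, passes to dominating minimal points, and moves these back to $A$. It then applies $(**)$ and finishes with the closedness of lower limits. The proof of Theorem 2.1 dispenses with the three auxiliary sequences and the final step, and it needs neither a metric nor local convexity.
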